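# Learning Group-Robust Models with Few Group Labels: Minimax Rates up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many group labels are needed to minimize worst-group risk. The learner has $n$ training examples, sees the attributes of $m$ uniformly sampled ones, and is given a class $\Phi$ of attribute predictors. We show that the cost of the missing labels is governed by the Rademacher complexity of the loss class on the sets that $\Phi$ shatters. For every bounded loss and every pair of model and attribute classes, we bound the excess risk of a simple method that fits pseudo-labels and then corrects the group risks with held-out labels. The bound allows rare groups and a misspecified $\Phi$.

We prove that the bound is optimal up to logarithms, pair by pair, for weighted binary classification with a convex symmetric model class containing the constants. This lower bound concerns learners that output a model in the class. It requires the minority mass to be below a universal constant, and the VC dimension of $\Phi$ and the expected number of minority labels to be above one. We also show that plain pseudo-labeling and selection by validation loss can both be polynomially worse.

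## 1 Introduction

A model with small average loss can fail on a rare subpopulation, especially when a spurious attribute predicts the class label on most of the data. Group distributionally robust optimization (GDRO; Sagawa et al., 2020) responds by minimizing the largest risk among the groups defined by attribute and class. It requires the attribute of every training example, which is often expensive to obtain.

Methods for a small budget of attribute labels mostly take one of two routes. The first fits an attribute predictor and runs GDRO on its pseudo-labels, as in SSA (Nam et al., 2022) and PG-DRO (Ghosal & Li, 2023). The second fits or selects the final model on the annotated set, as in last-layer retraining (Kirichenko et al., 2023). Bi-PG-DRO (Shen, Lin & Wang, 2026) connects the two by tuning the attribute predictor through the worst-group validation loss. Its authors observe experimentally that good worst-group accuracy does not require precise membership inference.

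Their generalization theory assumes group labels on the training set, so it does not explain this observation. Nor does it say whether any of these methods uses the annotations well. We ask:

> *Given a model class and a class of attribute predictors, how many group labels does worst-group learning require, and how should they be used?*

Our answer has three parts.

1. **An upper bound for all classes.** For any bounded loss, we bound the excess risk of GDRO with corrected pseudo-labels by three terms: one for unknown attributes, one for misspecification, and one for the finite training set (Theorem 2.1). The first involves the loss class only on sets that the attribute class shatters.
2. **A matching lower bound.** In weighted binary classification, all three terms are necessary up to logarithms for learners that output a model in the class (Theorem 2.2). This holds for each convex symmetric model class containing the constants and each attribute class, under three explicit numerical conditions.
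3. **A separation from both standard routes.** For mixtures of halfspaces in $d$ features and a halfspace attribute in $D\ge d$ features, with unlimited training data, the rate is $\min\{1,\sqrt{d/k},\sqrt{dD}/k\}$. Here $k$ is the expected number of minority labels. The standard routes give $\sqrt{d/k}$ and $D/k$, and we show that these losses are real already for constant models (Section 4).

## 2 A Corrected Pseudo-Label Framework for GDRO

### 2.1 Group Distributionally Robust Optimization with Few Group Labels

An example $z$ contains a feature $x\in\mathcal X$, a class label $y\in\mathcal Y$, and possibly other observed entries such as a weight. Its attribute $a\in\mathcal A$ is hidden. The sets $\mathcal A$ and $\mathcal Y$ are finite, and the $G=|\mathcal A||\mathcal Y|$ groups are the pairs $g=(a,y)$.

Let $P$ be the law of $(z,a)$, and let $\pi_g$ be the probability of group $g$. For a model class $\mathcal F$ and a loss $\ell(f,z)\in[0,1]$, put
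$$
L_g(f)=\mathbb E[\ell(f,z)\mid (a,y)=g],\qquad L(f)=\max_g L_g(f),\qquad \mathcal E(f)=L(f)-\inf_{f'\in\mathcal F}L(f').
$$

Let $\Phi$ be a class of maps $\mathcal X\to\mathcal A$. We write $P\in\mathcal P(\pi,\nu)$ if every $\pi_g\ge\pi$ and some $\phi^\circ\in\Phi$ satisfies $P(\phi^\circ(x)\ne a)\le\nu$. Thus $\nu$ covers both attribute noise and approximation error.

The training set consists of $n$ independent draws from $P$, of which the learner sees $z_1,\dots,z_n$. Then $m\le n$ indices are drawn uniformly with replacement, and their attributes are revealed. We write $Q$ for the uniform distribution on the $n$ training pairs. We also allow $n=\infty$, meaning that $Q=P$ and the law of $z$ is known.

### 2.2 Warm-up: The Two Standard Routes

Suppose that $\nu=0$, $n=\infty$, and the model and attribute classes have VC dimensions $d$ and $D$. We ignore logarithms in this subsection.

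The smallest group receives about $\pi m$ annotations. Uniform convergence on the annotated set therefore gives excess risk $\sqrt{d/(\pi m)}$. Alternatively, a consistent attribute predictor mislabels mass $D/m$, so treating its output as the truth gives $D/(\pi m)$. Each bound depends on only one of the two classes.

### 2.3 Corrected GDRO

Split the annotated draws into a first part $A_1$ of size $m_1=m-\lfloor m/3\rfloor$ and a second part $A_2$ of size $m_2=\lfloor m/3\rfloor$. Let $\hat\pi_g$ be the frequency of $g$ in $A_1$, and write $g_\phi(z)=(\phi(x),y)$.

**Algorithm 1 (Corrected GDRO).**

1. Call $\phi\in\Phi$ *admissible* if $Q(g_\phi=g)\le4\hat\pi_g$ for every $g$. Let $\hat\phi$ be any admissible predictor with the fewest attribute errors on $A_1$. If none is admissible, let $\hat\phi$ output a symbol outside $\mathcal A$.
2. Define the residual $r_g(z,a)=\mathbf 1\{(a,y)=g\}-\mathbf 1\{g_{\hat\phi}(z)=g\}$. For a function $h$ of $z$, put
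$$
\widehat M_g(h)=\mathbb E_Q\big[\mathbf 1\{g_{\hat\phi}=g\}\,h\big]+\frac1{m_2}\sum_{(z,a)\in A_2}r_g(z,a)\,h(z).
$$
3. Let $\widehat L_g(f)=\widehat M_g(\ell(f,\cdot))/\widehat M_g(1)$, and return $\hat f\in\arg\min_{f\in\mathcal F}\max_g\widehat L_g(f)$. If some denominator is not positive, return any model.

Step 2 is the classical difference estimator (Cassel et al., 1976). The constraint in Step 1 plays the role of the group-proportion penalty in Bi-PG-DRO. The algorithm does not need to know $\pi$ or $\nu$. Appendix A gives a first-order method for Step 3 when the loss is convex.

### 2.4 Generalization Theory

Let $\mathcal H=\{\ell(f,\cdot):f\in\mathcal F\}\cup\{1\}$. For a sequence $S=(z_1,\dots,z_s)$ and independent uniform signs $\sigma_i$, define the *width*
$$
w(S)=\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\sum_{i=1}^s\sigma_ih(z_i)\Big|.
$$
Call $S$ *$\Phi$-shattered* if, for some $\alpha\in\mathcal A$, the functions $\mathbf 1\{\phi=\alpha\}$ with $\phi\in\Phi$ realize all $2^s$ patterns on its features. For $k\ge0$, let
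$$
R(k)=\sup_{|S|\le\lceil k\rceil}w(S),\qquad R_\Phi(k)=\sup_{\substack{|S|\le\lceil k\rceil\\ S\ \Phi\text{-shattered}}}w(S).
$$
With $\bar\nu=\min\{\nu,\pi\}$, our rate is
$$
\rho=\underbrace{\frac{1+R_\Phi(\pi m)}{\pi m}}_{\text{unknown attributes}}+\underbrace{\frac{R(\bar\nu m)}{\pi m}}_{\text{misspecification}}+\underbrace{\frac{R(\pi n)}{\pi n}}_{\text{finite training set}}. \tag{1}
$$
The last term is omitted when $n=\infty$. Throughout, $C$ and $c$ are positive universal constants whose values may change.

**Theorem 2.1 (Upper Bound).** *Let $\mathcal F$, $\Phi$ and the loss $\ell\in[0,1]$ be arbitrary. Let $3\le m\le n$, $\delta\in(0,1)$ and $P\in\mathcal P(\pi,\nu)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathcal E(\hat f)\le C\log^2(mG/\delta)\,\rho .
$$

For the converse we consider *weighted binary classification*. Here $a,y\in\{\pm1\}$, each example $z=(x,y,\omega)$ carries a weight $\omega\in[0,1]$, $\mathcal F\subseteq[-1,1]^{\mathcal X}$, and
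$$
\ell(f,z)=\omega\,(1-yf(x))/2 .
$$
This is the weighted error of the classifier that predicts $+1$ with probability $(1+f(x))/2$.

**Theorem 2.2 (Lower Bound).** *Consider weighted binary classification. Let $\mathcal F$ be any convex class with $\mathcal F=-\mathcal F$ and $1\in\mathcal F$. Let $\Phi$ be any class of VC dimension at least $258$, possibly infinite. Assume $\pi\le1/64$, $\pi m\ge4096$ and $n\ge m$. For every $\nu\ge0$ and every learner with output $\hat f\in\mathcal F$, some $P\in\mathcal P(\pi,\nu)$ satisfies*
$$
\mathbb E\,\mathcal E(\hat f)\ge c\left(\frac{1+R_\Phi(\pi m)+R(\bar\nu m)}{\pi m\log m}+\frac{R(\pi n)}{\pi n\log n}\right).
$$

Taking $\delta=1/m$ in Theorem 2.1 shows that, under the assumptions of Theorem 2.2, $\rho$ is the minimax expected excess risk up to logarithms. The conditions on $\mathcal F$ hold for mixtures of any classifiers that include the constants and are closed under negation.

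**Remark 2.3 (Why shattered sets appear).** After the correction, the error due to missing labels is controlled by the width of the set where $\hat\phi$ is wrong. We prove that this set splits into $O(\log^2m)$ $\Phi$-shattered sets, plus a remainder controlled by $\nu$. This holds however ties are broken in Step 1. Conversely, on a shattered set the unrevealed attributes can be independent coin flips, and no learner can remove their effect.

**Remark 2.4 (Tuning).** The proof bounds $|\widehat L_g-L_g|$ uniformly over $\mathcal F$. Hence minimizing $\max_g\widehat L_g$ over any data-dependent subset of $\mathcal F$ competes with the best model of that subset at the same rate. In particular, the corrected risk can serve as the upper-level objective of a bilevel method.

## 3 Related Works

**GDRO with partial group labels.** BARACK (Sohoni et al., 2021) gives guarantees for pseudo-labeling in terms of the error of the group classifier and the size of the annotated set. The oracle inequality of Shen, Lin & Wang (2026) contains an inverse-square-root term in the smallest validation group. Awasthi et al. (2021) show that the most accurate attribute classifier need not be the best one for estimating bias. Diana et al. (2022) identify multiaccuracy as a sufficient property of an attribute proxy. To our knowledge, no earlier work gives matching rates for an arbitrary pair of model and attribute classes.

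**Correcting imputed values.** The estimator in Step 2 is not new. It belongs to a line that includes augmented inverse-probability weighting (Robins et al., 1994) and prediction-powered inference (Angelopoulos et al., 2023). Taufiq et al. (2024) apply such a correction to scarce sensitive attributes. Our contribution is its rate when the predictor is fitted in an arbitrary class, and the matching lower bound.

**Learning with two classes.** The closest theory is that of Hu & Peale (2023). They characterize comparative learning and realizable multiaccuracy through the largest set shattered by both of two classes. Their upper and lower bounds differ polynomially in the accuracy. We owe to them the idea of measuring one class on sets shattered by the other. For our problem that dimension does not determine the rate: in Corollary 4.1 it stays of order $d$ while the rate grows with $D$.

Ardeshir et al. (2026) bound the error of a consistent predictor on a fixed set by the VC dimension restricted to that set. Lemma B.1 needs such a bound for all subsets of the realized errors, and for predictors that are not consistent. Its proof adds a witness to the random sample and then counts, an idea we take from Alweiss et al. (2021) and Park & Pham (2024).

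## 4 Examples

All examples use weighted binary classification with $\nu=0$. Proofs are in Appendix B.5.

### 4.1 Halfspaces

**Corollary 4.1.** *Let $\mathcal X=\mathbb R^{\max(d,D)}$ with $d,D\ge1$. Let $\mathcal F$ be the convex hull of the affine halfspace classifiers on the first $d$ coordinates and their negations. Let $\Phi$ be the affine halfspace classifiers on the first $D$ coordinates. If $n=\infty$ and $\pi m\ge1$, then, up to universal constants,*
$$
\rho\asymp\min\left\{1,\ \sqrt{\frac d{\pi m}},\ \frac{\sqrt{dD}}{\pi m},\ \frac D{\pi m}\right\}.
$$

For $d\le D\le d/\varepsilon^2$, setting the rates equal to $\varepsilon$ gives the following label counts, up to logarithms.

| Method | Group labels |
|---|---|
| Annotated set alone | $d/(\pi\varepsilon^2)$ |
| Pseudo-labels alone | $D/(\pi\varepsilon)$ |
| Corrected GDRO | $\sqrt{dD}/(\pi\varepsilon)$ |

### 4.2 The Standard Routes Can Be Polynomially Worse

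**Proposition 4.2.** *Let $\mathcal F$ consist of the constants in $[-1,1]$, and let $\Phi$ have VC dimension $D$. Assume $258\le D\le\pi m$, $\pi\le1/64$, $\pi m\ge4096$ and $n=\infty$. In the worst case over $\mathcal P(\pi,0)$, the expected excess risk is:*

1. *at most $C\log^2(m)\sqrt D/(\pi m)$ for Algorithm 1;*
2. *at least $c/\sqrt{\pi m}$ for the minimizer over $\mathcal F$ of the worst-group loss on the annotated set;*
3. *at least $cD/(\pi m)$ for GDRO on uncorrected pseudo-labels, for some rule that selects a consistent predictor from $\Phi$.*

When $D\approx\sqrt{\pi m}$, both standard routes have error at least of order $(\pi m)^{-1/2}$, while the optimal rate is $(\pi m)^{-3/4}$ up to logarithms. Item 2 also covers bilevel tuning by the unregularized validation loss whenever the lower level can reach every model.

### 4.3 Membership Inference Need Not Be Precise

Let $\mathcal X=\{1,\dots,d\}\times\mathbb N$, viewed as $d$ rows. Let $\mathcal F$ contain all $[-1,1]$-valued functions that are constant on rows. Let $\Phi$ contain all attribute maps that equal $-1$ outside a single row.

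The class $\Phi$ has infinite VC dimension, so attributes cannot be predicted with a distribution-free guarantee. When $d\gg m$, the annotated set also misses most rows. However, every $\Phi$-shattered sequence lies in one row, so $R_\Phi(k)\le C\sqrt{\lceil k\rceil}$. For $\pi m\ge1$, Theorem 2.1 therefore gives excess risk at most
$$
C\log^2(m/\delta)\left(\frac1{\sqrt{\pi m}}+\sqrt{\frac d{\pi n}}\right).
$$
The number of group labels needed does not depend on $d$.

## 5 Conclusion

Under the assumptions of Theorem 2.2, formula (1) gives the minimax worst-group excess risk up to logarithms, and one correction of the pseudo-labels attains it. Two directions remain open. First, our lower bound concerns uniformly sampled annotations and outputs in $\mathcal F$, so adaptive annotation or unrestricted predictors may do better. Second, we treat attribute noise as worst-case misspecification. A correct probabilistic model of that noise may permit a smaller second term.

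## A A First-Order Method for the Corrected Objective

The residuals can be negative, so $\widehat L_g$ need not be convex even when the loss is. Gradient descent still succeeds, because the corrected linearizations are accurate.

Let the models $W$ range over a compact convex Euclidean set of diameter $B$. Assume that $\ell(\cdot,z)\in[0,1]$ is convex and differentiable, with gradient norm at most $\Gamma$. Enlarge $\mathcal H$ by the functions
$$
h_{W,W'}(z)=\frac{\ell(W,z)+\langle\nabla\ell(W,z),W'-W\rangle}{1+\Gamma B}\in[-1,1],
$$
and let $\rho'$ be the rate (1) for the enlarged class.

At step $t$, choose $g_t\in\arg\max_g\widehat L_g(W_t)$ and take a projected gradient step with $s_t=\nabla\widehat L_{g_t}(W_t)$. Use step size $B/(\hat\Gamma\sqrt T)$, where $\hat\Gamma=2\Gamma/\min_g\widehat M_g(1)$. As in Algorithm 1, return any model if this minimum is not positive.

**Proposition A.1.** *Under these assumptions and those of Theorem 2.1, the average $\bar W$ of $T$ iterates satisfies, with probability at least $1-\delta$,*
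$$
\mathcal E(\bar W)\le C(1+\Gamma B)\log^2(mG/\delta)\,\rho'+\frac{4\Gamma B}{\pi\sqrt T}.
$$

*Proof.* Apply Proposition B.3 to the enlarged class. If its $\Delta$ exceeds $1/2$, the claim is trivial. Otherwise, for every $W^*$,
$$
L(W_t)\le\widehat L_{g_t}(W_t)+4\Delta,\qquad \widehat L_{g_t}(W_t)+\langle s_t,W^*-W_t\rangle\le L(W^*)+4(1+\Gamma B)\Delta .
$$
The second inequality uses (2) for $h_{W_t,W^*}$ and the convexity of $\ell$. Thus
$$
L(W_t)-L(W^*)\le8(1+\Gamma B)\Delta+\langle s_t,W_t-W^*\rangle .
$$
The weights in $\widehat M_g$ have absolute sum at most $2$, so $\|s_t\|\le\hat\Gamma\le4\Gamma/\pi$. Projected gradient descent gives $\sum_t\langle s_t,W_t-W^*\rangle\le B\hat\Gamma\sqrt T$ (Zinkevich, 2003). Average over $t$ and use the convexity of $L$. ∎

## B Generalization Theory for GDRO with Few Group Labels

**Roadmap.**

1. We decompose the errors of an attribute predictor into shattered sets (B.2).
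2. We bound the error of the corrected risks and prove Theorem 2.1 (B.3).
3. We analyze one hard problem and embed it in three ways to prove Theorem 2.2 (B.4).
4. We treat the examples (B.5). Standard tools are collected in B.6.

### B.1 Setup and Assumptions

We assume the usual measurability conditions for suprema and tie-breaking. If the minimum in Step 3 is not attained, an approximate minimizer adds its tolerance to the bound.

Write $\Lambda=\log(mG/\delta)\ge1$. In B.3, $\mathcal H$ may be any class of $[-1,1]$-valued functions that contains $1$.

For a set family $\mathcal T$, let $\operatorname{vc}(U)$ be the largest size of a subset of $U$ shattered by $\mathcal T$. We use Sauer's lemma (Sauer, 1972) in the following form: a family of VC dimension at most $r$ on at most $m$ points has at most $(m+1)^r$ members.

### B.2 Errors Decompose into Shattered Sets

**Lemma B.1.** *Let $\mathcal T$ be a family of subsets of $\{1,\dots,m\}$. Let $A$ be a uniformly random subset of size $m_1\ge2(m-m_1)$, and put $\lambda=\log_2(m+1)$. With probability at least $1-\beta$, every $T\in\mathcal T$ and every $U\subseteq T\setminus A$ satisfy*
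$$
|U|\le\big(\operatorname{vc}(U)+|T\cap A|+3\big)\lambda+\log_2(1/\beta).
$$

*Proof.* Fix $k,r,e\in\{0,\dots,m\}$. Call $A$ *bad* if there are $T\in\mathcal T$ and $U\subseteq T\setminus A$ with $|U|=k$, $\operatorname{vc}(U)=r$ and $|T\cap A|=e$.

For each bad $A$, fix such a pair and set $Z=A\cup U$ and $E=T\cap A$. Then $U=T\cap(Z\setminus E)$, so $U$ belongs to
$$
\mathcal U(Z,E)=\big\{V:\ V=T'\cap(Z\setminus E)\text{ for some }T'\in\mathcal T,\ \operatorname{vc}(V)\le r\big\}.
$$
This family has VC dimension at most $r$. Indeed, a set that it shatters is contained in one of its members $V$ and is also shattered by $\mathcal T$, so its size is at most $\operatorname{vc}(V)$. Hence $|\mathcal U(Z,E)|\le(m+1)^r$.

The triple $(Z,E,U)$ determines $A=Z\setminus U$. So there are at most $\binom m{m_1+k}(m+1)^{e+r}$ bad sets. There are none if $k>m-m_1$, and otherwise
$$
\binom m{m_1+k}\Big/\binom m{m_1}=\prod_{i=0}^{k-1}\frac{m-m_1-i}{m_1+i+1}\le2^{-k}.
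$$
If $k>(r+e+3)\lambda+\log_2(1/\beta)$, then $A$ is bad with probability at most $\beta/(m+1)^3$. Sum over $(k,r,e)$. ∎

**Corollary B.2.** *On the event of Lemma B.1, for every $T\in\mathcal T$, the set $T\setminus A$ can be partitioned into at most $K=\lceil2\lambda\ln m\rceil$ sets shattered by $\mathcal T$ and a remainder of size at most $2b$, where*
$$
b=(|T\cap A|+3)\lambda+\log_2(1/\beta).
$$

*Proof.* Start with $U=T\setminus A$. While $|U|>2b$, Lemma B.1 gives a shattered subset of size greater than $|U|/(2\lambda)$, which we remove. After $K$ removals, at most $me^{-K/(2\lambda)}\le1$ points would remain. ∎

### B.3 Proof of the Upper Bound

**Proposition B.3 (Uniform Accuracy of the Corrected Risks).** *Let $\Delta=C\Lambda^2\rho$ with $C$ sufficiently large, and suppose that $\Delta\le1/2$. With probability at least $1-\delta$, for all $g$ and all $h\in\mathcal H$,*
$$
\widehat M_g(1)\ge\frac{\pi_g}2,\qquad\left|\frac{\widehat M_g(h)}{\widehat M_g(1)}-\mathbb E_P[h\mid g]\right|\le4\Delta. \tag{2}
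$$

*Proof.* Write $\mathbf 1_g$ for the indicator of group $g$, and let $\theta_g=\pi_g/\pi\ge1$. Since $\rho\ge1/(\pi m)$, the hypothesis makes $\pi m$ a large multiple of $\Lambda$.

**Step 1: The fitted predictor.** Apply Lemma B.8(i) to the training set, and then to $A_1$ given the training set. With probability at least $1-\delta/4$, the following hold for every $g$:

- $0.9\pi_g\le Q(g)\le1.1\pi_g$ and $0.8\pi_g\le\hat\pi_g\le1.25\pi_g$.
- If $\nu\le\pi$, then $Q(g_{\phi^\circ}=g)\le2.2\pi_g$, because $P(g_{\phi^\circ}=g)\le\pi_g+\nu\le2\pi_g$.
- The predictor $\phi^\circ$ makes at most $C(\nu m+\Lambda)$ errors on $A_1$. This uses $Q(\phi^\circ\ne a)\le2\nu+C\Lambda/n$ and $m\le n$.

Whether or not an admissible predictor exists, it follows that
$$
Q(r_g\ne0)\le Q(g)+4\hat\pi_g\le7\pi_g. \tag{3}
$$
If $\nu\le\pi$, then $\phi^\circ$ is admissible. In that case $\hat\phi\in\Phi$, and it makes at most $C(\nu m+\Lambda)$ errors on $A_1$.

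**Step 2: Decomposing the held-out errors.** Index the annotated draws by $j=1,\dots,m$. For $\alpha\in\mathcal A$, let $\mathcal T_\alpha$ consist of the sets
$$
T_{\alpha,\phi}=\big\{j:\mathbf 1\{\phi(x_j)=\alpha\}\ne\mathbf 1\{a_j=\alpha\}\big\},\qquad\phi\in\Phi .
$$
Any index set shattered by $\mathcal T_\alpha$ gives a $\Phi$-shattered sequence.

Given the training set, the draws are exchangeable. So Lemma B.1 applies to each $\mathcal T_\alpha$, with $A$ the index set of $A_1$. Take $\beta=\delta/(4Gm)$, and let $\mathcal B$ be the event that its conclusion fails for some $\alpha$. Then $\Pr(\mathcal B)\le\delta/(4m)$.

By Markov's inequality, with probability at least $1-\delta/4$ over the training set and $A_1$, the conditional probability of $\mathcal B$ is at most $1/m$. Fix a training set and $A_1$ for which this and Step 1 hold. Then $\hat\phi$ is fixed, and $A_2$ is an independent sample from $Q$.

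Let $S_g$ be the subsequence of $A_2$ on which $r_g\ne0$. Let $N=|S_g|$ and $v=\mathbb EN$. By (3), $v\le7\pi_gm$.

Suppose that $\nu\le\pi$. For $g=(\alpha,y)$, the indices of $S_g$ lie in $T_{\alpha,\hat\phi}\setminus A$. Outside $\mathcal B$, Corollary B.2 splits $S_g$ into at most $K\le C\Lambda^2$ $\Phi$-shattered sequences and a remainder of length at most $q=C\Lambda(\nu m+\Lambda)$. By Lemma B.6, each shattered piece has length at most $2R_\Phi(N)^2$. Therefore, outside $\mathcal B$,
$$
w(S_g)\le KR_\Phi(N)+R(q),\qquad\sqrt N\le\sqrt{2K}\,R_\Phi(N)+\sqrt q. \tag{4}
$$

**Step 3: The correction.** Continue with $\nu\le\pi$. Lemma B.6 gives
$$
\mathbb E R_\Phi(N)\le\Big(1+\frac v{\pi m}\Big)R_\Phi(\pi m)\le8\theta_gR_\Phi(\pi m),
$$
$$
R(q)\le C\big(\Lambda R(\nu m)+\Lambda^2\big),\qquad\sqrt q\le C\big(\sqrt\Lambda\,R(\nu m)+\Lambda\big).
$$
Both left-hand sides in (4) are at most $m$, so $\mathcal B$ adds at most $1$ to their expectations. Lemma B.8(ii) gives $\sqrt v\le1+\sqrt2\,\mathbb E\sqrt N$. Combining these bounds,
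$$
\mathbb E\,w(S_g)+\sqrt{v\Lambda}+\Lambda\le C\theta_g\Lambda^2\big(1+R_\Phi(\pi m)+R(\bar\nu m)\big). \tag{5}
$$

If $\nu>\pi$, then $\bar\nu=\pi$, and (5) follows from (3) alone. Indeed, $\mathbb E\,w(S_g)\le\mathbb ER(N)\le8\theta_gR(\pi m)$ and $\sqrt v\le C\theta_gR(\pi m)$.

By the definition of $r_g$,
$$
\widehat M_g(h)-\mathbb E_Q[\mathbf 1_gh]=\frac1{m_2}\sum_{A_2}r_gh-\mathbb E_Q[r_gh].
$$
Apply Lemma B.7 with $t=\log(4G/\delta)$, and use (5) and $m_2\ge m/5$. With conditional probability at least $1-\delta/4$, for all $g$ and $h$,
$$
\big|\widehat M_g(h)-\mathbb E_Q[\mathbf 1_gh]\big|\le C\pi_g\Lambda^2\,\frac{1+R_\Phi(\pi m)+R(\bar\nu m)}{\pi m}. \tag{6}
$$

**Step 4: From the training set to the population.** For finite $n$, apply Lemma B.7 to the training set with $r=\mathbf 1_g$. The expected width is at most $2\theta_gR(\pi n)$, and $\sqrt{\pi_gn}\le\sqrt2\,\theta_gR(\pi n)$. With probability at least $1-\delta/4$, for all $g$ and $h$,
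$$
\big|\mathbb E_Q[\mathbf 1_gh]-\mathbb E_P[\mathbf 1_gh]\big|\le C\pi_g\Lambda\,\frac{R(\pi n)}{\pi n}. \tag{7}
$$

**Step 5: Normalization.** The four failure probabilities sum to $\delta$. Inequalities (6) and (7) give $|\widehat M_g(h)-\mathbb E_P[\mathbf 1_gh]|\le\pi_g\Delta$. Taking $h=1$ gives $\widehat M_g(1)\ge\pi_g/2$. Moreover,
$$
\big|\widehat M_g(h)-\mathbb E_P[h\mid g]\,\widehat M_g(1)\big|\le2\pi_g\Delta ,
$$
and dividing proves (2). ∎

*Proof of Theorem 2.1.* If $\Delta>1/2$, use $\mathcal E\le1$. Otherwise (2) gives $|\max_g\widehat L_g(f)-L(f)|\le4\Delta$ for every $f$, so $\mathcal E(\hat f)\le8\Delta$. ∎

### B.4 Proof of the Lower Bound

We work under the assumptions of Theorem 2.2. For a feature sequence $S=(x_1,\dots,x_s)$, identify $f$ with the vector $(f_i)=(f(x_i))$, and let
$$
w_{\mathcal F}(S)=\mathbb E\sup_{f\in\mathcal F}\langle\sigma,f\rangle .
$$
Since $\pm1\in\mathcal F$, we have $w_{\mathcal F}(S)\ge\sqrt{s/2}$. By the contraction principle, any examples with these features have width
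$$
w(S)\le\tfrac32\sqrt s+\tfrac12w_{\mathcal F}(S)\le3w_{\mathcal F}(S). \tag{8}
$$

**The hard problem.** Let $\kappa=10^{-3}$, $s\ge256$, and $\mu>0$ with $\mu s\le\kappa\pi$. For $\sigma\in\{\pm1\}^s$, let $N_+$ and $N_-$ count its positive and negative entries. We will construct distributions $P_\sigma$ in which two groups have risks
$$
L^+(f)=\frac{\mu\sum_{\sigma_i=+1}(1+f_i)/2}{\pi+\mu N_+},\qquad L^-(f)=\frac{\mu\sum_{\sigma_i=-1}(1-f_i)/2}{\pi+\mu N_-}, \tag{9}
$$
and the other two groups have risks at most $4\mu s$.

**Lemma B.4.** *Let $\sigma$ be uniform. Suppose that $\hat f\in\mathcal F$ depends only on the coordinates $\sigma_I$, for a fixed set $I$ with $|I|\le s/16$. Then the excess risk under $P_\sigma$ satisfies*
$$
\mathbb E\,\mathcal E(\hat f)\ge c\,\frac\mu\pi\Big(w_{\mathcal F}(S)-w_{\mathcal F}(S_I)+\sqrt s\Big).
$$

*Proof.* **Step 1: Simplifying the objective.** Put
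$$
\tau=\langle1,\sigma\rangle,\qquad u=\frac{\mu}{4(\pi+\mu s/2)}\ge\frac\mu{8\pi},\qquad J(f)=\langle\sigma,f\rangle+|\tau+\langle1,f\rangle| .
$$
Replacing both denominators in (9) by $\pi+\mu s/2$ changes each risk by at most $2\kappa u|\tau|$. After the replacement, the two risks are
$$
u\big(s+\langle\sigma,f\rangle\pm(\tau+\langle1,f\rangle)\big),
$$
whose maximum is $u(s+J(f))$. Since $\pi\le1/64$, the other two risks are at most $4\mu s\le us/2$. Hence, for every $f'\in\mathcal F$,
$$
\mathcal E(\hat f)/u\ge J(\hat f)-\max\{J(f'),-s/2\}-4\kappa|\tau|. \tag{10}
$$

**Step 2: The width term.** Let $H_+$, $H_-$ and $H_0$ be the suprema of $\langle\sigma,f\rangle$ over those $f\in\mathcal F$ for which $\langle1,f\rangle$ is nonnegative, nonpositive and zero, respectively. Then $H=\max\{H_+,H_-\}$ has mean $w_{\mathcal F}(S)$. Convexity gives $H_0\ge\min\{H_+,H_-\}$, and symmetry gives $\mathbb EH_+=\mathbb EH_-$.

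Flipping one sign changes each of $H,H_+,H_-$ by at most $2$. By the Efron–Stein inequality, each has variance at most $s$.

Let $V=-\inf_{f\in\mathcal F}J(f)$. By symmetry,
$$
V\ge H_0-|\tau|\ge H-|H_+-H_-|-|\tau|,
$$
so $\mathbb E\,(w_{\mathcal F}(S)-V)_+\le\sqrt s+2\sqrt s+\sqrt s=4\sqrt s$.

The signs outside $I$ are independent of $\hat f$, so $\mathbb EJ(\hat f)\ge\mathbb E\langle\sigma,\hat f\rangle\ge-w_{\mathcal F}(S_I)$. Optimize (10) over $f'$ and take expectations:
$$
\mathbb E\,\mathcal E(\hat f)/u\ge\min\{w_{\mathcal F}(S),s/2\}-w_{\mathcal F}(S_I)-5\sqrt s\ge\tfrac7{16}\big(w_{\mathcal F}(S)-w_{\mathcal F}(S_I)\big)-5\sqrt s. \tag{11}
$$
The last step uses $w_{\mathcal F}(S_I)\le s/16$ and $0\le w_{\mathcal F}(S)-w_{\mathcal F}(S_I)\le s$.

**Step 3: The square-root term.** Let $b=\tau+\langle1,\hat f\rangle$. Given $\sigma_I$, this is a constant plus a sum of $s'\ge15s/16$ independent signs. Its values are spaced by $2$, and each has probability at most $1/\sqrt{s'}$. Hence
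$$
\Pr\big(|b|<\sqrt s/10\big)\le(\sqrt s/10+1)/\sqrt{s'}\le1/4 .
$$
By Chebyshev's inequality, each of $|\tau|$ and $|\sum_{i\notin I}\sigma_i\hat f_i|$ exceeds $2\sqrt s$ with probability at most $1/4$. So with probability at least $1/4$,
$$
|b|\ge\sqrt s/10,\qquad|\tau|\le2\sqrt s\le s/8,\qquad|\langle\sigma,\hat f\rangle|\le s/4 .
$$
On this event, let $\xi=\operatorname{sign}b$ and define
$$
t=\frac{|b|}{|b|+s-\xi\tau}\le\frac{8|b|}{7s},\qquad f'=(1-t)\hat f-t\xi .
$$
Here $t\in[0,1]$, so $f'\in\mathcal F$. The choice of $t$ gives $\tau+\langle1,f'\rangle=0$. Therefore $J(f')=(1-t)\langle\sigma,\hat f\rangle-t\xi\tau\ge-s/4$, and
$$
J(\hat f)-J(f')=|b|+t\big(\langle\sigma,\hat f\rangle+\xi\tau\big)\ge\tfrac47|b| .
$$
By (10), $\mathcal E(\hat f)/u\ge(4/70-8\kappa)\sqrt s\ge\sqrt s/25$ on this event. Since $\mathcal E\ge0$ always,
$$
\mathbb E\,\mathcal E(\hat f)/u\ge\sqrt s/100. \tag{12}
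$$
Adding $600$ times (12) to (11) proves the lemma. ∎

**Lemma B.5 (Choice of Scale).** *Let $\mathcal S$ be a family of feature sequences that is closed under subsequences and has a member of length $256$. Let $\psi(j)=\sup\{w_{\mathcal F}(S):S\in\mathcal S,\ |S|\le j\}$. For every integer $k\ge256$, there is $S\in\mathcal S$ of length $s\in[256,k]$ such that, whenever $|I|\le s/16$,*
$$
w_{\mathcal F}(S)-w_{\mathcal F}(S_I)+\sqrt s\ge c\,\psi(k)/\log k .
$$

*Proof.* Let $p=\lfloor\log_2k\rfloor+1$, so that $\psi(k/2^p)=0$. By telescoping, some $j=k/2^i$ satisfies $\psi(j)-\psi(j/2)\ge\psi(k)/p$.

Choose $S\in\mathcal S$ with $|S|\le j$ and $w_{\mathcal F}(S)\ge\psi(j)-\psi(k)/(2p)$. Then $w_{\mathcal F}(S)-w_{\mathcal F}(S_I)\ge\psi(k)/(2p)$ whenever $|I|\le|S|/2$. If $|S|\ge256$, we are done. Otherwise $\psi(k)/(2p)\le256$, and any member of length $256$ works through the term $\sqrt s$. ∎

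*Proof of Theorem 2.2.* We give one construction for each term. Each uses two features $x_+,x_-$ and four *fillers*. The filler of group $(a,y)$ is the zero-weight example $(x_a,y,0)$ with attribute $a$.

Two designated groups receive filler mass $\pi$ each. The other two fillers share equally all mass not otherwise assigned, which gives each at least $1/4$. Thus all groups have mass at least $\pi$. The weighted examples below put mass at most $\mu s$ in any group, so the two undesignated groups have risk at most $4\mu s$.

**Step 1: Unknown attributes.** Let $\mathcal S$ consist of the sequences that remain $\Phi$-shattered after some two features $x_+,x_-$ are appended. It has a member of length $256$. Take $k=\lfloor\pi m/16\rfloor$ and $\mu=1/(64m)$, and take $S$ from Lemma B.5. Then $\mu s\le\kappa\pi$.

For each $i$ and each $y=\pm1$, put mass $\mu$ on $(x_i,y,1)$ with attribute $\sigma_i$. Designate the groups $(+1,-1)$ and $(-1,+1)$. Their risks are (9), and shattering gives $P_\sigma\in\mathcal P(\pi,0)$.

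Generate each training example by first drawing its *cell*, which is either a pair $(i,y)$ or a filler. The law of the cells does not depend on $\sigma$. Condition on the cells, the annotated indices and the learner's randomness. Then $\hat f$ depends only on $\sigma_I$, where $I$ is the set of indices $i$ that occur in annotated cells.

Since $\mathbb E|I|\le2\mu ms=s/32$, we have $|I|\le s/16$ with probability at least $1/2$. Lemmas B.4 and B.5 give expected excess risk at least $c\,\psi(k)/(\pi m\log m)$ for uniform $\sigma$, and hence for some $\sigma$.

Deleting two entries lowers $w_{\mathcal F}$ by at most $2$. By (8) and Lemma B.6,
$$
R_\Phi(\pi m)\le17R_\Phi(k)\le51(\psi(k)+2).
$$
As $\psi(k)\ge1$, we obtain the lower bound $c\,(1+R_\Phi(\pi m))/(\pi m\log m)$.

**Step 2: Misspecification.** If $\bar\nu m<4096$, then $R(\bar\nu m)\le4096$ and Step 1 covers this term.

Otherwise, fix $\phi\in\Phi$ and features with $\phi(x_+)=+1$ and $\phi(x_-)=-1$. Repeat Step 1 with $k=\lfloor\bar\nu m/16\rfloor$ and with $\mathcal S$ the family of all feature sequences. Repeated features are allowed, since the attribute need not be a function of $x$.

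The predictor $\phi$ errs only on the weighted examples, whose mass is $2\mu s\le\nu$. So $P_\sigma\in\mathcal P(\pi,\nu)$. We obtain the lower bound $cR(\bar\nu m)/(\pi m\log m)$.

**Step 3: Finite training set.** Fix $\phi$ and $x_\pm$ as in Step 2, and take $k=\lfloor\pi n/16\rfloor$ and $\mu=1/(64n)$. Let $\mathcal S_\alpha$ consist of the sequences on which $\phi=\alpha$. By subadditivity and (8), one of the two values of $\alpha$ has $\psi(k)\ge R(k)/6$. Apply Lemma B.5 to this family, which contains $x_\alpha$ repeated $256$ times.

Put mass $\mu$ on $(x_i,-\sigma_i,1)$ with attribute $\alpha$, and designate the groups $(\alpha,-1)$ and $(\alpha,+1)$. Their risks are again (9), and $P_\sigma\in\mathcal P(\pi,0)$.

The cells are now the indices $i$ and the fillers. Let $I$ be the set of indices that occur anywhere in the training set. Then $\mathbb E|I|\le s/64$, and the argument of Step 1 gives the lower bound $cR(\pi n)/(\pi n\log n)$.

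The largest of the three bounds is at least one third of their sum. ∎

### B.5 Proofs for the Examples

*Proof of Corollary 4.1.* A class of VC dimension $O(d)$ has Rademacher width at most $C\sqrt{ds}$ on $s$ points (Boucheron et al., 2013, Chapter 13), and so does its convex hull. Also $w(S)\le s$, and $\Phi$-shattered sequences have length at most $D+1$. With $j=\min\{\lceil k\rceil,D\}$ and $t=\min\{d,j\}$, inequality (8) gives $R_\Phi(k)\le C\sqrt{tj}$.

Conversely, let $x_i=e_i$ for $i\le t$. For $t<i\le j$, let $x_i=e_{b(i)}+e_i$, where $b(i)$ cycles through $1,\dots,t$. These vectors are linearly independent within the first $D$ coordinates, so $\Phi$ shatters them.

Their first $d$ coordinates divide them into $t$ blocks of size at least $\lfloor j/t\rfloor$, and $\mathcal F$ assigns arbitrary signs to the blocks. Hence
$$
w_{\mathcal F}(S)\ge t\sqrt{\lfloor j/t\rfloor/2}\ge\sqrt{tj}/2 .
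$$
With all labels and weights equal to $1$, we have $\ell(-f,z)-\ell(f,z)=f(x)$, so $w(S)\ge w_{\mathcal F}(S)/2$. Thus $R_\Phi(k)\asymp\sqrt{tj}$. Substitute $k=\pi m$ in (1). ∎

*Proof of Proposition 4.2.* **Item 1.** By (8), $R_\Phi(\pi m)\le3\sqrt D$. Apply Theorem 2.1 with $\delta=1/m$.

**Item 2.** Use two features $x_\pm$ with $\phi(x_\pm)=\pm1$ for some $\phi\in\Phi$. Give each of the groups $(+1,-1)$ and $(-1,+1)$ mass $\pi$ at weight $1$ and mass $\pi$ at weight $0$. Divide the remaining mass equally between the other two groups, at weight $0$. Then $\mathcal E(f)=|f|/4$.

Let $\hat p_1,\hat p_2$ be the fractions of weight-$1$ examples among the annotations of the two small groups. Unless both vanish, the empirical minimizer is $\hat f=(\hat p_2-\hat p_1)/(\hat p_1+\hat p_2)$. In either case $\mathcal E(\hat f)\ge|\hat p_1-\hat p_2|/8$.

With probability at least $1/2$, both groups receive between $1$ and $4\pi m$ annotations. Given such counts, the two fractions are independent with mean $1/2$. Jensen's and Khintchine's inequalities give
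$$
\mathbb E|\hat p_1-\hat p_2|\ge\mathbb E|\hat p_1-1/2|\ge c/\sqrt{\pi m}.
$$

**Item 3.** Use the first construction in the proof of Theorem 2.2, with $\sigma$ balanced and $s$ the largest even integer not exceeding $\min\{D-2,\pi m/16\}$. By shattering, some consistent $\hat\phi\in\Phi$ is correct on $x_\pm$ and labels every unannotated $x_i$ by $+1$.

With probability at least $1/2$, at most $s/16$ of the $x_i$ receive pseudo-label $-1$. Under the pseudo-labels, the model $f=-1$ then has worst-group risk at most $\mu s/(16\pi)$. The pseudo-group $(+1,-1)$ has risk at least
$$
\frac{15\mu s}{16(1+\kappa)\pi}\cdot\frac{1+f}2 .
$$
So the minimizer satisfies $(1+\hat f)/2\le0.07$.

Let $u$ be as in Lemma B.4. By (9), the true worst-group risk of $\hat f$ is at least $1.86\,us$, whereas $L(0)=us$. The excess is at least $0.86\,us\ge cD/(\pi m)$. ∎

### B.6 Helpful Lemmas

The named inequalities below can be found in Boucheron et al. (2013).

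**Lemma B.6 (Widths).** *Both $w$ and $w_{\mathcal F}$ are subadditive under concatenation, do not increase when entries are deleted, and lie between $\sqrt{|S|/2}$ and $|S|$. For $r\in\{R,R_\Phi\}$, $j\ge0$ and $k>0$,*
$$
r(j)\le\lceil j/k\rceil\,r(k),\qquad r(j+k)\le r(j)+r(k).
$$

*Proof.* The first claims follow from the triangle inequality, Jensen's inequality, and Khintchine's inequality $\mathbb E|\sum_{i\le s}\sigma_i|\ge\sqrt{s/2}$. For the last two, cut a sequence into shorter pieces and note that subsequences of shattered sequences are shattered. ∎

**Lemma B.7 (Deviation).** *Take $k$ independent copies of $(z,a)$ and a fixed function $r$ with values in $\{-1,0,1\}$. Let $S$ be the subsequence on which $r\ne0$, and let $v=\mathbb E|S|$. With probability at least $1-e^{-t}$,*
$$
Z:=\sup_{h\in\mathcal H}\Big|\sum_{j=1}^k\big((rh)(z_j,a_j)-\mathbb E[rh]\big)\Big|\le4\,\mathbb E\,w(S)+\sqrt{2vt}+3t .
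$$

*Proof.* Symmetrization gives $\mathbb EZ\le2\,\mathbb E\,w(S)$. The centered summands are bounded by $2$, and their variances sum to at most $v$. By the inequality of Bousquet (2002), with probability at least $1-e^{-t}$,
$$
Z\le\mathbb EZ+\sqrt{2t(v+4\mathbb EZ)}+2t/3 .
$$
Now use $\sqrt{8t\,\mathbb EZ}\le\mathbb EZ+2t$. ∎

**Lemma B.8 (Binomial Estimates).** *Let $N$ be binomial with mean $v$.*

*(i) With probability at least $1-2e^{-t}$, $|N-v|\le v/20+11t$.*

*(ii) $\sqrt v\le1+\sqrt2\,\mathbb E\sqrt N$.*

*Proof.* Part (i) follows from Bernstein's bound $|N-v|\le\sqrt{2vt}+2t/3$ and from $\sqrt{2vt}\le v/20+10t$.

For (ii), we may assume $v\ge1$, so that $\mathbb EN^2\le2v^2$. Hölder's inequality gives $v\le(\mathbb E\sqrt N)^{2/3}(\mathbb EN^2)^{1/3}$, and hence $\mathbb E\sqrt N\ge\sqrt{v/2}$. ∎
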